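# Tracy–Widom limits for nested rank tests in matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the null distribution of the likelihood ratio statistic for rank $r$ against rank $r+1$ when a positive semidefinite $d\times d$ matrix is observed through $m\gg d$ noisy Gaussian measurements. The statistic compares the optimal values of two non-convex least-squares problems. The $\chi^2$ theory of nested models does not apply, because the true matrix is a singular point of the larger model. When the $r$ true components are strong, the statistic has a Tracy–Widom limit, with the centering and scale of a fully observed matrix, if and only if $m/d^{4/3}\to\infty$. A version in which the smaller model is linearized has the same limit for much weaker signals, and its fitting problem has a single local minimizer up to sign. The tests do not use the noise variance and attain the sharp detection boundary. We also prove a second-order comparison between sensing and denoising for arbitrary closed models. It shows that the likelihood ratio test keeps its level uniformly over all signals once $m/d^{5/3}\to\infty$.

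## I. Introduction

To choose the order of a non-linear model by least squares, one needs to know how far the residual drops when a superfluous component is added. Shapiro, Xie and Zhang [1] showed that the residual at a smooth point of a model is asymptotically $\chi^2$, with degrees of freedom determined by the characteristic rank. They proposed to select ranks by a sequence of such tests. These tests require the noise variance, whereas a comparison of two nested fits does not. However, the result on nested models [1, Theorem III.2] assumes that the larger model is smooth at the true point. A matrix of rank $r$ is a singular point of the matrices of rank at most $r+1$, so consecutive ranks are not covered.

This paper treats consecutive ranks in the matrix sensing model of [1, Section IV-C], with Gaussian measurement matrices. Counting parameters suggests a $\chi^2_{d-r}$ law for the normalized drop in the residual. We prove that the drop is instead $2d+2d^{1/3}Z$, where $Z$ is asymptotically Tracy–Widom, and that this holds exactly when $m\gg d^{4/3}$. The threshold is far below the number of entries of the matrix and above the number of measurements needed to estimate it.

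In fixed dimension, limits at singular points are described by tangent cones [2], [3], which here leads to a non-convex problem without a closed form. Tracy–Widom rank tests are known for principal components, reduced-rank regression and signal-plus-noise matrices [4]–[6]. In those works the statistic is an eigenvalue, as it is in the Kac–Rice test of the global null [7]. In our model the score statistic for rank zero is also an eigenvalue, and its law is immediate. The likelihood ratio is not an eigenvalue. Restricted isometry relates it to one with an error $O(d^{3/2}m^{-1/2})$, which is negligible only when $m\gg d^{7/3}$.

Landscape results for noisy matrix sensing [8]–[10] bound the estimation error of every local minimizer. This locates the normalized residual to within $O(d)$, the size of the whole statistic, and does not give uniqueness for an overfitted model. First-order correspondences between sensing and denoising are known for convex programs [11], [12]. Here we need a non-convex optimal value to relative accuracy $o(d^{-2/3})$.

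The main proof counts local optima by the Kac–Rice formula. For spherical spin glasses, the expected determinant in that formula can be read as an eigenvalue density of a matrix one size larger [13], [14], and the passage to a trivial landscape occurs on the Tracy–Widom scale [13], [15]. We adapt this idea. Our Hessian mixes a Wishart matrix with a Gaussian one, and we never evaluate its determinant. We show that the same determinant appears in a generalized eigenvalue problem, which has exactly one local maximum. The converse uses Gordon's inequality [16], [17] in the exponential form exploited by Stojnic [18]. The detection bound is a second moment argument of the kind used in [19], [20].

Section II sets up the model and lists the known results that we use. Section III contains the main theorems, Section IV applies them to rank selection, and Section V concludes. The proofs are in the Appendix.

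We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Limits are taken as $d\to\infty$, and $a\gg b$ means $a/b\to\infty$. Ranks are fixed, and the positive constants $C,\gamma$ may depend on them. The abbreviation w.h.p. means with probability tending to one.

## II. Background

Let $\mathbb S^d$ be the space of symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}XY$. A GOE matrix is a standard Gaussian vector of this space. We observe independent GOE matrices $A_1,\dots,A_m$ and
$$y=\mathcal AX^*+\sigma\varepsilon,\qquad(\mathcal AX)_i=\langle A_i,X\rangle. \tag{1}$$
Here $\varepsilon\sim\mathcal N(0,I_m)$ is independent of $\mathcal A$. The matrix $X^*\succeq0$ has bounded rank, and both $X^*$ and $\sigma$ are unknown and may vary with $d$. We assume throughout that $m\gg d$.

Let $\mathcal M_r=\{UU^\top:U\in\mathbb R^{d\times r}\}$. Its characteristic rank, that is, its dimension, is $\mathfrak r=dr-r(r-1)/2$. Define
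$$T_r=\min_{X\in\mathcal M_r}|y-\mathcal AX|^2,\qquad \Lambda_r=(m-\mathfrak r)\frac{T_r-T_{r+1}}{T_r},\qquad Z_r=\frac{\Lambda_r-2d}{2d^{1/3}}.$$
Then $\Lambda_r$ is an increasing function of the likelihood ratio for $\mathcal M_r$ against $\mathcal M_{r+1}$ with $\sigma$ unknown. We measure the strength of the $j$th component by
$$\theta_j=\lambda_j(X^*)\sqrt{2m/d}\,/\sigma .$$
We write $\mathrm{TW}_1$ for the Tracy–Widom law, $F_1$ for its distribution function and $z_\alpha$ for its upper $\alpha$-quantile.

**Proposition II.1 (Known results).** *Let $G$ be a $d\times d$ GOE matrix.*

*(a) [21], [22]. The variable $\xi_d=\sqrt2\,d^{1/6}(\lambda_1(G)-\sqrt{2d})$ converges in law to $\mathrm{TW}_1$. Moreover $\mathbb P(\xi_d\ge t)\le Ce^{-t^{3/2}/C}$ for $t\ge0$, and hence $\mathbb Ee^{\tau\xi_d}\le Ce^{C\tau^3}$ for $\tau\ge0$.*

*(b) [23, Theorem 2.7]. Let $\Theta$ be $\theta\sqrt{d/2}$ times an orthogonal projection of rank $r\ge1$, with $\theta>1$ fixed. Then $\lambda_1(\Theta+G)/\sqrt{d/2}\to\theta+1/\theta$ in probability, and $\lambda_{r+1}(\Theta+G)=\lambda_1(G)+o_P(d^{-1/6})$.*

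*(c) [24, Theorem 2.8, with limiting measure the point mass at zero]. Let $H\in\mathbb S^d$ be deterministic with $\|H\|=O(d^{-1/6})$, and put*
$$E=\min_{z>\lambda_1(H)}\{z+d^{-1}\operatorname{tr}(z-H)^{-1}\}.$$
*Then $d^{2/3}\big(\lambda_1(\sqrt{2/d}\,G+H)-E\big)$ converges in law to $\mathrm{TW}_1$.*

*(d) [16], [17, Theorem I.1]. Let $B\in\mathbb R^{q\times p}$, $z\in\mathbb R$, $h\in\mathbb R^q$, $g'\in\mathbb R^p$ have independent standard normal entries. For compact $S\subset\mathbb R^p$ and continuous $\psi$, in the stochastic order,*
$$\min_{x\in S}\{|Bx|+z|x|+\psi(x)\}\ \ge_{\rm st}\ \min_{x\in S}\{|h||x|+\langle g',x\rangle+\psi(x)\}.$$
*If $S$ consists of unit vectors and has Gaussian width $w=\mathbb E\sup_S\langle g',x\rangle$, then $\sup_S\big||Bx|-\sqrt q\big|\le w+1+t$ with probability at least $1-2e^{-t^2/2}$.*

Unit matrices of bounded rank have width $O(\sqrt d)$. Hence w.h.p., uniformly over $\Delta\in\mathbb S^d$ of bounded rank,
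$$|\mathcal A\Delta|^2=(1+o(1))\,m|\Delta|^2,\qquad|\langle\varepsilon,\mathcal A\Delta\rangle|\le C\sqrt{md}\,|\Delta|. \tag{2}$$

## III. Test statistics at a singular point

### A. The likelihood ratio statistic

**Theorem III.1 (Asymptotic distribution and sharp threshold).** *Suppose that $X^*$ has rank $r$. If $r\ge1$, suppose also that $\lambda_r(X^*)\gg\sigma\sqrt d$. Then $Z_r$ converges in law to $\mathrm{TW}_1$ if and only if $m\gg d^{4/3}$.*

*If $m\ll d^{4/3}$, then $\Lambda_r\le2d-\gamma d^3/m^2$ w.h.p., and so $Z_r\to-\infty$ in probability.*

The signal condition covers the small-noise asymptotics of [1]. It also holds for bounded $\sigma$ when $X^*=UU^\top$ and $U$ has standard normal entries. Theorem III.2 and Corollary IV.3 treat weaker signals.

**Remark III.1.** The exponent $4/3$ comes from a cancellation. For $r=0$, fitting along the top eigenvector of $\mathcal A^*y$ gives a drop that falls short of $2d$ by about $4d^2/m$. This exceeds the fluctuations when $m\ll d^{5/3}$. The theorem shows that optimizing the direction recovers exactly this amount. The next term, of order $d^3/m^2$, is not recovered.

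### B. Linearizing the smaller model

Let $V\subset\mathbb R^d$ be a subspace of dimension $r$, and let $P$ be the orthogonal projection onto $V^\perp$. The tangent space to $\mathcal M_r$ at a matrix with range $V$ is $\mathcal T_V=\{X:PXP=0\}$, of dimension $\mathfrak r$. For $u\in V^\perp$ define
$$\ell_V(u)=\min_{X\in\mathcal T_V}|y-\mathcal A(X+uu^\top)|^2,\qquad \Lambda^V=(m-\mathfrak r)\Big(1-\frac{\min_u\ell_V(u)}{\ell_V(0)}\Big),$$
and let $Z^V=(\Lambda^V-2d)/(2d^{1/3})$. For $r=0$ this is the statistic $Z_0$.

**Theorem III.2 (Weak signals and uniqueness of the fit).** *Let $m\gg d^{4/3}$. Suppose that $V$ is independent of $(\mathcal A,\varepsilon)$ and that*
$$\operatorname{tr}PX^*P=o_P\big(\sigma\sqrt{d/m}\big). \tag{3}$$
*Then the following holds.*

*(i) $Z^V$ converges in law to $\mathrm{TW}_1$.*

*(ii) W.h.p. the function $\ell_V$ has exactly two local minimizers, $\hat u$ and $-\hat u$.*

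*Condition (3) holds if $X^*$ has rank $r$ and $V$ contains the range of the least-squares estimate over $\mathcal M_r$ computed from $m_0$ further observations, where $d\ll m_0\le m$ and $\theta_r\gg m/m_0$.*

Thus, whenever $\theta_r\to\infty$, a vanishing fraction of the sample suffices to choose $V$. By (ii), any local minimizer of $\ell_V$ gives the exact value of the statistic.

### C. General models

The next result applies to every model observed through Gaussian measurements. Let $y=Ax^*+\sigma\varepsilon$, where $A\in\mathbb R^{m\times p}$ has independent standard normal entries. Let $\mathfrak M\subset\mathbb R^p$ be nonempty and closed, and put
$$T=\inf_{x\in\mathfrak M}|y-Ax|^2,\qquad K=\frac{\sqrt m}{\sigma}(\mathfrak M-x^*),\qquad\mathfrak d=1+w^2+\operatorname{dist}(0,K)^2,$$
where $w$ is the Gaussian width of $\{\Delta/|\Delta|:\Delta\in K,\ \Delta\ne0\}$. The vector $g=A^\top\varepsilon/|\varepsilon|$ is standard normal and does not depend on $\mathfrak M$.

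**Theorem III.3 (Comparison with denoising).** *Along any sequence of such problems with $\mathfrak d/m\to0$,*
$$\frac{T}{\sigma^2}=|\varepsilon|^2-|g|^2+\operatorname{dist}(g,K)^2+O_P\Big(\frac{\mathfrak d^2}{m}+\frac{\mathfrak d}{\sqrt m}\Big).$$

The first two terms cancel when two models are compared. No smoothness or convexity is assumed. Restricted isometry alone gives the larger error $\mathfrak d^{3/2}/\sqrt m$.

## IV. Applications

### A. Selecting the rank

Let $\hat r$ be the smallest $j$ for which $Z_j\le z_\alpha$.

**Proposition IV.1.** *Under the assumptions of Theorem III.1, with $m\gg d^{4/3}$, we have $\mathbb P(\hat r<r)\to0$ and $\mathbb P(\hat r=r)\to1-\alpha$.*

### B. The detection boundary

**Proposition IV.2.** *(i) Suppose that $\liminf\theta_{r+1}>1$. Then $Z^V\to\infty$ in probability, for any $V$ independent of the data. The same holds for $Z_r$ if in addition $X^*\in\mathcal M_{r+1}$, $\theta_{r+1}$ is bounded and, when $r\geq1$, $\lambda_r(X^*)\gg\sigma\sqrt d$.*

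*(ii) Fix $0<\theta<1$, let $\mu=\theta\sigma\sqrt{d/(2m)}$, and let $X_0\succeq0$ have rank $r$. Consider the null hypothesis with matrix $X_0$ and noise variance $\sigma^2+\mu^2$. Consider the alternatives with matrix $X_0+\mu uu^\top$ and noise variance $\sigma^2$, where $u$ is a unit vector in $\ker X_0$. No test separates them with both maximal error probabilities tending to zero.*

So $\theta_{r+1}=1$ is the boundary for consistent detection when the variance is unknown.

### C. Uniform level

Put $\Theta=\sqrt m\,X^*/\sigma$ and $G=\mathcal A^*\varepsilon/|\varepsilon|$. The matrix $G$ is GOE.

**Corollary IV.3.** *Let $m\gg d^{5/3}$. For every fixed $j$ such that $\theta_{j+1}$ is bounded,*
$$\Lambda_j=\lambda_{j+1}(\Theta+G)_+^2+o_P(d^{1/3}).$$
*Consequently*
$$\limsup_{d\to\infty}\ \sup_{X^*\in\mathcal M_r,\ \sigma>0}\mathbb P(Z_r>z_\alpha)\le\alpha,$$
*and $Z_r$ converges in law to $\mathrm{TW}_1$ whenever $X^*$ has rank $r\ge1$ and $\liminf\theta_r>1$.*

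### D. Tensors

Let $\mathfrak M$ be the closure of the set of $n\times n\times n$ tensors of rank at most $j$, and let $x^*\in\mathfrak M$. The elements of $K$ have multilinear ranks at most $2j$, so $\mathfrak d=O(n)$. By Theorem III.3, if $m\gg n^2$, the drop in $T/\sigma^2$ from rank $j$ to rank $j+1$ equals that of the fully observed problem up to $o_P(1)$.

## V. Conclusions

In Gaussian matrix sensing, the Tracy–Widom law plays the role for consecutive ranks that the $\chi^2$ law plays for smooth nested models, and $d^{4/3}$ is the exact threshold for this. Several questions remain open. We have not identified the limit when $m$ is proportional to $d^{4/3}$, nor shown that several local minimizers appear below the threshold. For $d^{4/3}\ll m=O(d^{5/3})$ and weak signals, our result concerns $Z^V$ only. The proofs use the Gaussian design, so they do not cover matrix completion or the rank-one measurements of a quadratic neural network.

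## References

[1] A. Shapiro, Y. Xie and R. Zhang, "Goodness-of-fit tests on manifolds," arXiv:1909.05229.

[2] H. Chernoff, "On the distribution of the likelihood ratio," *Ann. Math. Statist.*, vol. 25, 1954.

[3] M. Drton, "Likelihood ratio tests and singularities," *Ann. Statist.*, vol. 37, 2009.

[4] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, vol. 29, 2001.

[5] V. Kargin, "On estimation in the reduced-rank regression with a large number of responses and predictors," arXiv:1409.6779.

[6] X. Ding and F. Yang, "Tracy–Widom distribution for heterogeneous Gram matrices with applications in signal detection," arXiv:2008.04166.

[7] J. Taylor, J. Loftus and R. J. Tibshirani, "Tests in adaptive regression via the Kac–Rice formula," arXiv:1308.3020.

[8] S. Bhojanapalli, B. Neyshabur and N. Srebro, "Global optimality of local search for low rank matrix recovery," *NeurIPS*, 2016.

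[9] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[10] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," arXiv:2609.06146.

[11] D. L. Donoho, M. Gavish and A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," arXiv:1302.2331.

[12] Q. Han, "Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions," arXiv:2201.08435.

[13] Y. V. Fyodorov, "High-dimensional random fields and random matrix theory," arXiv:1307.2379.

[14] A. Auffinger, G. Ben Arous and J. Černý, "Random matrices and complexity of spin glasses," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[15] Y. V. Fyodorov and P. Le Doussal, "Topology trivialization and large deviations for the minimum in the simplest random optimization," *J. Stat. Phys.*, vol. 154, 2014.

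[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, vol. 1317, 1988.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837.

[18] M. Stojnic, "Lifting/lowering Hopfield models ground state energies," arXiv:1306.3975.

[19] Y. Ingster, A. Tsybakov and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Stat.*, vol. 4, 2010.

[20] A. Perry, A. Wein, A. Bandeira and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[21] C. Tracy and H. Widom, "On orthogonal and symplectic matrix ensembles," *Comm. Math. Phys.*, vol. 177, 1996.

[22] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, 2010.

[23] A. Knowles and J. Yin, "The isotropic semicircle law and deformation of Wigner matrices," *Comm. Pure Appl. Math.*, vol. 66, 2013.

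[24] J. O. Lee and K. Schnelli, "Edge universality for deformed Wigner matrices," *Rev. Math. Phys.*, vol. 27, 2015, arXiv:1407.8015.

[25] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

## Appendix

Throughout, $n=d-1$, $q=m-1$, $\delta=n/m$ and $\eta=d^{4/3}/m$.

We begin with pure noise, $X^*=0$. Rotate $\mathbb R^m$ so that $y$ points along the first axis. Then $\mathcal A$ splits into its first row, a GOE matrix $G$, and an independent operator $\mathcal B$ with $q$ GOE rows. For a unit vector $u$, regarded as a point of the projective space $\mathbb{RP}^n$, put
$$a=u^\top Gu,\quad\rho=|\mathcal B(uu^\top)|,\quad R=\sqrt{a^2+\rho^2},\quad s=a/\rho,\quad f=a/R=\frac{s}{\sqrt{1+s^2}}.$$
The best nonnegative multiple of $uu^\top$ leaves the residual $|y|^2(1-f(u)_+^2)$. Hence $\Lambda_0=m\max_uf(u)_+^2$.

### A. Pure noise above the threshold

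**Lemma A.1.** *If $X^*=0$ and $\eta\to0$, then $Z_0$ converges in law to $\mathrm{TW}_1$. Moreover, w.h.p. $f$ has exactly one local maximizer on $\mathbb{RP}^n$ with positive value.*

**Proof.** The assumption gives $m\delta^4\to0$ and $\delta^2+m^{-1/2}=o(d^{-2/3})$.

*Step 1: The intensity of local maxima.* Attach to each $u$ the marks
$$c=s/R,\qquad x=mc^2,\qquad t=R^2/m,$$
so that $f^2=xt/(1+xt)$. Write $\det_+H=\det H\cdot\mathbf 1\{H\succ0\}$, and let
$$\mathcal K(c)=\mathbb E\det\nolimits_+(cW-M).$$
Here $M$ is an $n\times n$ GOE matrix, and $W$ is an independent $n\times n$ standard Wishart matrix with $m-2$ degrees of freedom.

Since $q>n$, almost surely $\rho$ has no zero. Given $\mathcal B$, the field $s$ is smooth and Gaussian with nondegenerate gradient. Its critical points are therefore almost surely nondegenerate, and the weighted Kac–Rice formula applies [25, Chapter 6]. After averaging over $\mathcal B$, the integrand does not depend on the point. We compute it at $e_1$ in the chart $u=(1,v)$, $v\in\mathbb R^n$. This chart is isometric at $v=0$, and $s$ is homogeneous of degree zero.

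Let $h=\mathcal B(e_1e_1^\top)$ and condition on $a=G_{11}$ and $h$. We have
$$u^\top Gu=a+\sqrt2\,g^\top v+v^\top G'v,\qquad \mathcal B(uu^\top)=h+\sqrt2\,Jv+\mathcal B'(vv^\top),$$
where $g$ and the $q\times n$ matrix $J$ are standard Gaussian, and $G'$ and the rows of $\mathcal B'$ are GOE. With $\rho=|h|$,
$$|\mathcal B(uu^\top)|=\rho+\sqrt2\,\beta^\top v+v^\top G''v+v^\top Wv/\rho+O(|v|^3).$$
Here $\beta=J^\top h/\rho$ is standard normal, $G''=\mathcal B'^*h/\rho$ is GOE, and $W=J^\top J-\beta\beta^\top$ has the Wishart law above. The variables $g,\beta,G',G'',W$ are independent.

The gradient of $s$ is $\sqrt2(g-s\beta)/\rho$, and its density at zero is $(4\pi(1+s^2)/\rho^2)^{-n/2}$. When the gradient vanishes, the Hessian equals
$$\frac2\rho\Big(G'-sG''-\frac s\rho W\Big)=-\frac{2\sqrt{1+s^2}}{\rho}\,(cW-M),\qquad M=\frac{G'-sG''}{\sqrt{1+s^2}}.$$
The Kac–Rice integrand for local maxima is thus $\pi^{-n/2}\mathcal K(c)$.

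The density of $(a,\rho)$ is proportional to $\rho^{m-2}e^{-(a^2+\rho^2)/2}$. In the coordinates $(c,R)$ it becomes $R^me^{-R^2/2}(1+c^2R^2)^{-m/2}$. Hence the mean measure of the marks of local maxima is
$$\nu(dc,dt)=\kappa\,\mathcal K(c)\,t^{-1/2}e^{-m\Phi(t)/2}\,dt\,dc,\qquad\Phi(t)=t-\log t+\log(1+xt), \tag{4}$$
where $\kappa$ depends only on $d$ and $m$.

*Step 2: A comparison problem.* Let $\Xi$ be a $q\times d$ standard Gaussian matrix independent of $G$, and let
$$c_*=\max_u\frac{u^\top Gu}{|\Xi u|^2}.$$
This Rayleigh quotient almost surely has one local maximizer on $\mathbb{RP}^n$, so the Kac–Rice formula gives the density of $c_*$.

Write $\Xi=(h,J)$, $\rho=|h|$ and now $c=a/\rho^2$. The pair $(a,\rho)$ has the same law as in Step 1, and
$$|\Xi u|^2=\rho^2+2\rho\beta^\top v+v^\top(W+\beta\beta^\top)v.$$
The gradient of the quotient is $(\sqrt2\,g-2c\rho\beta)/\rho^2$. Its density at zero is $(\rho^2/2)^n\pi^{-n/2}(1+2c^2\rho^2)^{-n/2}$. When it vanishes, the Hessian is $-(2/\rho^2)(cW+c\beta\beta^\top-G')$.

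The function $\det_+$ is increasing in the semidefinite order, and $(W,G')$ is independent of $(g,\beta)$. For $c>0$ the integrand is therefore at least $\pi^{-n/2}(1+2c^2\rho^2)^{-n/2}\mathcal K(c)$. Substituting $a=c\rho^2$ and $\rho^2=mt$ gives, for $c>0$ and with the same $\kappa$,
$$\mathbb P(c_*\in dc)\ge\kappa\,\mathcal K(c)\Big(\int_0^\infty t^{-1/2}e^{-m\tilde\Phi(t)/2}dt\Big)dc, \tag{5}$$
where
$$\tilde\Phi(t)=t-\log t+xt^2+\delta\log(1+2xt).$$

Let $\pi_x$ be the probability measure with density proportional to $t^{-1/2}e^{-m\Phi(t)/2}$. By (4) and (5), for $c>0$,
$$\nu(dc,dt)\le\omega(x)\,\mathbb P(c_*\in dc)\,\pi_x(dt),\qquad\omega(x)=\frac{\int t^{-1/2}e^{-m\Phi/2}dt}{\int t^{-1/2}e^{-m\tilde\Phi/2}dt}. \tag{6}$$

*Step 3: The weight $\omega$.* Let $0<x\le5\delta$. Both $\Phi$ and $\tilde\Phi$ are at least $t-\log t$, and they converge to this function with all derivatives on $[1/2,2]$. Laplace's method therefore applies uniformly. It gives
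$$\log\omega=\tfrac m2(\min\tilde\Phi-\min\Phi)+o(1),$$
and it shows that $t=t_x+O_P(m^{-1/2})$ under $\pi_x$, where $t_x$ minimizes $\Phi$.

If $k$ and its derivatives are $O(\delta)$ near $1$, the local minimum of $t-\log t+k(t)$ is
$$1+k-\tfrac12k'^2+\tfrac12k''k'^2+\tfrac13k'^3+O(\delta^4),$$
with all terms evaluated at $t=1$. Thus
$$\min\Phi=1+x-x^2+\tfrac53x^3+O(\delta^4),$$
$$\min\tilde\Phi=1+x-2x^2+2\delta x+\tfrac{20}3x^3-6\delta x^2+O(\delta^4).$$
Since $m\delta^4\to0$,
$$\log\omega(x)=\tfrac{mx}2\,(2\delta-x+5x^2-6\delta x)+o(1).$$
The bracket has derivative $-1+O(\delta)$, and it is $O(\delta^3)$ at $x_0=2\delta+8\delta^2$. Hence $\log\omega(x)\le3d(x_0-x)_++o(1)$.

Define the coordinate $\zeta$ by
$$c=\sqrt{x_0/m}\,\big(1+\tfrac12\zeta d^{-2/3}\big).$$
With $\zeta_-=\max(-\zeta,0)$ we have $(x_0-x)_+\le x_0\zeta_-d^{-2/3}$. So, uniformly for $c>0$ and $x\le5\delta$,
$$\log\omega\le7\eta\,\zeta_-+o(1). \tag{7}$$

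The minimizer $t_x$ solves $1-t=xt^2$, which gives $xt_x/(1+xt_x)=x-2x^2+O(x^3)$. Note that $x_0-2x_0^2=2\delta+O(\delta^3)$. This is the cancellation of Remark III.1. Since $m\delta^3$ and $d/\sqrt m$ are $o(d^{1/3})$, we obtain under $\pi_x$, uniformly for bounded $\zeta$,
$$\frac{mxt}{1+xt}=2d+2d^{1/3}\big(\zeta+o_P(1)\big). \tag{8}$$

*Step 4: The law of $c_*$.* Let $\zeta_*$ be the coordinate of $c_*$. We claim that
$$\zeta_*\Rightarrow\mathrm{TW}_1,\qquad\mathbb E\big[(e^{7\eta(\zeta_*)_-}-1)\mathbf 1\{c_*>0\}\big]\to0. \tag{9}$$

Put $D=\Xi^\top\Xi/q-I$. There is a set $\mathcal G$ of matrices $\Xi$, of probability at least $1-Ce^{-d/2}$, on which uniformly
$$\|D\|\le C\sqrt\delta,\qquad d^{-1}\big(\operatorname{tr}D,\operatorname{tr}D^2,\operatorname{tr}D^3\big)=(0,\delta,0)+o(d^{-2/3}). \tag{10}$$
To see this, note that by Proposition II.1(d) the singular values of $\Xi/\sqrt q$ lie in $[1-3\sqrt\delta,1+3\sqrt\delta]$ except with probability $2e^{-d/2}$. Truncate them to this interval. By the Hoffman–Wielandt inequality, the three truncated normalized traces are $C(dm)^{-1/2}$-Lipschitz in $\Xi$. They are therefore within $Cm^{-1/2}$ of their means except with probability $Ce^{-d/2}$. By the Cauchy–Schwarz inequality, truncation changes the means by $O(e^{-d/4})$. The untruncated means are $0$, $(d+1)/q$ and $(d^2+3d+4)/q^2$. This proves (10).

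Fix $\zeta$. The event $\{\zeta_*\le\zeta\}$ is $\{G\preceq c\,\Xi^\top\Xi\}$, that is, $\{\lambda_1(\sqrt{2/d}\,G-bD)\le b\}$, where
$$b=cq\sqrt{2/d}=2+4\delta+\zeta d^{-2/3}+o(d^{-2/3}).$$
Apply Proposition II.1(c) to $H=-bD$ along any sequence of matrices $\Xi\in\mathcal G$. The minimum defining $E$ is attained near $z=1$. There, by (10), the function minimized equals $z+z^{-1}+4\delta z^{-3}+o(d^{-2/3})$. Thus $E=2+4\delta+o(d^{-2/3})$, and
$$F_\Xi(\zeta):=\mathbb P(\zeta_*\le\zeta\mid\Xi)\to F_1(\zeta)\quad\text{uniformly on }\mathcal G.$$
This proves the first claim in (9).

The set $\{(G,c):G\preceq c\,\Xi^\top\Xi\}$ is convex, so $F_\Xi$ is log-concave by Prékopa's theorem. Since $0<F_1(-1)<F_1(0)$, it follows that $F_\Xi(\zeta)\le e^{-\gamma|\zeta|}$ for all $\zeta\le-1$, all $\Xi\in\mathcal G$ and large $d$. As $\eta\to0$, the contribution of $\mathcal G$ to the expectation in (9) vanishes. On the complement, $c_*>0$ implies $(\zeta_*)_-\le2d^{2/3}$. The contribution of the complement is thus at most $Ce^{14d^2/m-d/2}\to0$.

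*Step 5: Conclusion.* Restrict $\nu$ and $Q=\mathbb P(c_*\in dc)\pi_x(dt)$ to the region $c>0$, $x\le5\delta$. By (6), (7) and (9),
$$\nu(\mathcal E)\le Q(\mathcal E)+o(1)\quad\text{uniformly over Borel sets }\mathcal E. \tag{11}$$
W.h.p. $\lambda_1(G)>0$, $\|G\|\le2\sqrt d$ and $\min_u\rho^2\ge0.95m$. On this event the global maximum of $f$ is positive. Every positive local maximum also lies in the region, because $c\le\|G\|/\rho^2$.

The number of local maxima in the region is thus w.h.p. at least one, and by (11) its mean is at most $1+o(1)$. So it equals one w.h.p. The marks of the global maximum lie in $\mathcal E$ with probability at most $Q(\mathcal E)+o(1)$. Applying this also to the complement of $\mathcal E$ shows that their law is within $o(1)$ of $Q$ in total variation. Now (8) and (9) give $Z_0\Rightarrow\mathrm{TW}_1$. ∎

### B. Pure noise at and below the threshold

**Lemma A.2.** *Let $X^*=0$. If $\eta\to\eta_0\in(0,\infty)$, then $Z_0$ does not converge in law to $\mathrm{TW}_1$. If $\eta\to\infty$, then $Z_0\le-\gamma\eta^2$ w.h.p.*

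**Proof.** Let $\varphi=\arcsin\sqrt{2d/m}$ and
$$Y=\sqrt2\,d^{1/6}\max_u(a\cos\varphi-\rho\sin\varphi)=\sqrt2\,d^{1/6}\max_uR\sin(\arcsin f-\varphi).$$
By (2), $R=(1+o_P(1))\sqrt m$ uniformly in $u$, and so $\max f=(1+o_P(1))\sin\varphi$. Hence $Y=(1+o_P(1))\sqrt{2m}\,d^{1/6}(\max f-\sin\varphi)$. Factoring $\Lambda_0-2d=m((\max f)^2-\sin^2\varphi)$ gives
$$Z_0=(1+o_P(1))\,Y.$$

Apply Proposition II.1(d) to $\mathcal B$, conditionally on $G$. The auxiliary problem involves $G\cos\varphi-G'\sin\varphi$ with an independent GOE matrix $G'$, and this combination is again GOE. Therefore
$$Y-2\sqrt\eta\,z\ \le_{\rm st}\ \xi_d-2\sqrt\eta\,(|h|-\sqrt m), \tag{12}$$
where $z\in\mathbb R$ and $h\in\mathbb R^q$ are standard normal, and the two terms on each side are independent.

Let $\bar\rho(k)$ be the mean of $|h|$ under its law tilted by $e^{-k|h|}$, $k\ge0$. Integration by parts and Jensen's inequality give $\bar\rho+k\ge(m-2)/\bar\rho$. Hence $\bar\rho(k)\ge\sqrt{m-2}-k/2$. Integrating in $k$ yields
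$$\mathbb Ee^{-k(|h|-\sqrt m)}\le e^{k^2/4+2k/\sqrt m}.$$
Take exponential moments in (12), with $k=2\tau\sqrt\eta$ and $\tau\ge0$. We get
$$\mathbb Ee^{\tau Y}\le\mathbb Ee^{\tau\xi_d}\,\exp\big(-\tau^2\eta+4\tau\sqrt{\eta/m}\big).$$

Suppose that $\eta\to\eta_0$ and $Y\Rightarrow\xi\sim\mathrm{TW}_1$. With $\tau=1$, Fatou's lemma and Proposition II.1(a) give $\mathbb Ee^\xi\le e^{-\eta_0}\mathbb Ee^\xi$, a contradiction.

If $\eta\to\infty$, take $\tau=\gamma_1\eta$ with $\gamma_1$ small. Proposition II.1(a) gives $\mathbb Ee^{\tau Y}\le Ce^{-\gamma_1^2\eta^3/2}$. Markov's inequality then shows that $Y\le-\gamma_1\eta^2/4$ w.h.p. ∎

### C. Two reductions

**Lemma A.3.** *(i) Given $V$ independent of the data, $\ell_V$ and $\Lambda^V$ are the rank-one loss and the statistic $\Lambda_0$ of a model (1) on $V^\perp$, with $m-\mathfrak r$ measurements and true matrix $PX^*P$.*

*(ii) Let $r\geq1$ and $X^*\in\mathcal M_{r+1}$, with $\lambda_r(X^*)\gg\sigma\sqrt d$ and $\theta_{r+1}$ bounded. If $V$ is spanned by the top $r$ eigenvectors of $X^*$, then $\Lambda_r=\Lambda^V+o_P(d/\sqrt m)$.*

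**Proof.** (i) The restrictions of $\mathcal A$ to $\mathcal T_V$ and to $\mathcal T_V^\perp$ are independent. Condition on the first. Minimizing over $\mathcal T_V$ projects onto $(\mathcal A\mathcal T_V)^\perp$, which almost surely has dimension $m-\mathfrak r$. The projections of $\varepsilon$ and of the second restriction are independent and standard Gaussian.

(ii) Take $\sigma=1$. For $j=0,1$ we compare the minima of $|y-\mathcal AX|^2$ over $\mathcal M_{r+j}$ and over $\mathcal L_j=\{X:PXP\in\mathcal M_j\}$. All four sets consist of matrices of bounded rank. Each contains the best rank-$r$ approximation of $X^*$, which is at distance $O(\sqrt{d/m})$ from $X^*$.

By (2), w.h.p. all minimizers lie within $C\sqrt{d/m}$ of $X^*$, and all four minima equal $|\varepsilon|^2+O(d)$. On matrices of bounded rank within $2C\sqrt{d/m}$ of $X^*$, the loss is $O(\sqrt{md})$-Lipschitz.

Write a minimizer in blocks with respect to $V\oplus V^\perp$:
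$$X=\begin{pmatrix}S&B^\top\\B&N\end{pmatrix},\qquad S\succeq\tfrac12\lambda_r(X^*)I,\qquad|B|\le C\sqrt{d/m}.$$
Such a matrix lies in $\mathcal L_j$ exactly when $N$ is positive semidefinite of rank at most $j$. It lies in $\mathcal M_{r+j}$ exactly when the Schur complement $N-BS^{-1}B^\top$ has that property. Adding or subtracting $BS^{-1}B^\top$ in the last block therefore turns a minimizer of either problem into a feasible point of the other. The loss changes by
$$O\Big(\sqrt{md}\cdot\frac{d}{m\lambda_r(X^*)}\Big)=o(d/\sqrt m).$$
All four minima are $(1+o_P(1))m$, so the claim follows. ∎

**Lemma A.4.** *Let $X\succeq0$ and $\vartheta=\sqrt{2m/d}\,\operatorname{tr}X/\sigma<1$. Let $\mathbb P_1$ be the law of the data when $X^*=OXO^\top$ and $O$ is a Haar orthogonal matrix. Let $\mathbb P_0$ be the law when $X^*=0$ and the noise variance is $\sigma_1^2=\sigma^2+|X|^2$. Then*
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le(1-\vartheta^2)^{-1/2}.$$

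**Proof.** For a fixed rotation $X_1$ of $X$, the pair $(A_i,y_i/\sigma_1)$ is Gaussian with covariance $I+E_1$. The operator $E_1$ has zero diagonal blocks and off-diagonal block $X_1/\sigma_1$, so $\|E_1\|<1$. For two rotations $X_1,X_2$, the product of the one-observation likelihood ratios has $\mathbb P_0$-mean
$$\det(I-E_1E_2)^{-1/2}=\big(1-\langle X_1,X_2\rangle/\sigma_1^2\big)^{-1}\le e^{\langle X_1,X_2\rangle/\sigma^2}.$$
The inequality uses $0\le\langle X_1,X_2\rangle\le|X|^2$.

For independent Haar rotations, $\langle X_1,X_2\rangle/(\operatorname{tr}X)^2$ is a convex combination of variables distributed as $u_1^2$, where $u$ is uniform on the sphere. Also $d\,u_1^2=\mathbb E[g_1^2\mid g/|g|=u]$ for a standard normal vector $g$. Two applications of Jensen's inequality bound the second moment by
$$\mathbb Ee^{\vartheta^2d\,u_1^2/2}\le\mathbb Ee^{\vartheta^2g_1^2/2}=(1-\vartheta^2)^{-1/2}.\qquad∎$$

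### D. Proofs of the results in Sections III and IV

**Proof of Theorem III.1.** Let $V$ be the range of $X^*$. By Lemma A.3, $\Lambda_r$ differs by $o_P(\sqrt\eta\,d^{1/3})$ from the pure-noise statistic with dimensions $d-r$ and $m-\mathfrak r\sim m$.

If $\eta\to0$, apply Lemma A.1. Otherwise pass to a subsequence along which $\eta$ tends to a limit in $(0,\infty]$, and apply Lemma A.2. The last assertion follows because $\eta^2d^{1/3}=d^3/m^2$. ∎

**Proof of Theorem III.2.** Consider first $X^*=0$ and $r=0$. Part (i) is Lemma A.1. The origin is not a local minimizer when $\lambda_1(G)>0$. At a nonzero local minimizer, the length is optimal for the direction, and so $f>0$ there. The optimal length is continuous in the direction, so the direction is a local maximizer of $f$. Lemma A.1 now gives (ii).

In general, condition on $V$ and use Lemma A.3(i). The statistic and the number of local minimizers do not change when $y$ is rescaled. They also do not change when all $A_i$ are conjugated by one orthogonal matrix. We may therefore rotate $PX^*P$ at random within $V^\perp$. By (3) and Lemma A.4, the resulting law is within $o_P(1)$ of a pure-noise law in total variation. This proves (i) and (ii).

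For the last assertion, (2) applied to the further sample shows that the estimate has error at most $e=C\sigma\sqrt{d/m_0}$ w.h.p. By assumption $e\ll\lambda_r(X^*)$. In blocks with respect to $V\oplus V^\perp$, the matrix $X^*$ then has $|B|\le e$ and $S\succeq(\lambda_r(X^*)-2e)I$. Its rank is $r$, so its last block is $BS^{-1}B^\top$. Therefore
$$\operatorname{tr}PX^*P\le\frac{2e^2}{\lambda_r(X^*)}\le\frac{Cm}{m_0\theta_r}\,\sigma\sqrt{d/m}.\qquad∎$$

**Proof of Theorem III.3.** Rotate $\mathbb R^m$ so that $\varepsilon$ points along the first axis. The first row of $A$ is then $g$, and the other rows form an independent Gaussian matrix $B$. We have
$$\hat\Gamma:=|\varepsilon|^2-\frac T{\sigma^2}=\sup_{\Delta\in K}\Big\{\frac{2|\varepsilon|}{\sqrt m}\langle g,\Delta\rangle-\frac{\langle g,\Delta\rangle^2}m-\frac{|B\Delta|^2}m\Big\}.$$
We must compare this with $|g|^2-\operatorname{dist}(g,K)^2=\max_K\{2\langle g,\Delta\rangle-|\Delta|^2\}$.

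Uniformly on $K$, we have $|\langle g,\Delta\rangle|\le O_P(\sqrt{\mathfrak d})|\Delta|$ and $|B\Delta|^2=(1+o_P(1))m|\Delta|^2$. Take $L=C\sqrt{\mathfrak d}$ with $C$ large. Outside an event of arbitrarily small probability, both maxima are then attained on $K_0=K\cap\{|\Delta|\le L\}$. Put
$$\Gamma=\max_{K_0}\{2\langle g,\Delta\rangle-|\Delta|^2\},\qquad\Gamma'=\max_{K_0}\Big\{2\langle g,\Delta\rangle+|\Delta|^2-\frac{2|\Delta||B\Delta|}{\sqrt m}\Big\},$$
and let $e=\mathfrak d^2/m+\mathfrak d/\sqrt m$.

The inequality $-b^2\le a^2-2ab$ gives $\hat\Gamma\le\Gamma'+O_P(e)$. The maximizer in $\Gamma$ is independent of $B$. Inserting it in the other two problems gives $\hat\Gamma\ge\Gamma-O_P(e)$ and $\mathbb E(\Gamma'-\Gamma)_-=O(e)$. It therefore suffices to prove that $\mathbb E\Gamma'\le\mathbb E\Gamma+O(e)$, since then $\mathbb E|\Gamma'-\Gamma|=O(e)$.

Apply Proposition II.1(d) in the variable $|\Delta|\Delta$, conditionally on $g$, and remove the term in $z$ by Jensen's inequality. Since $\mathbb E\big||h|-\sqrt m\big|=O(1)$,
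$$\mathbb E\Gamma'\le\mathbb E\max_{K_0}\Big\{2\langle g,\Delta\rangle+\frac2{\sqrt m}\langle g',|\Delta|\Delta\rangle-|\Delta|^2\Big\}+O(L^2/\sqrt m).$$
The map $\Delta\mapsto|\Delta|\Delta$ is $2L$-Lipschitz on $K_0$. By the Sudakov–Fernique inequality for processes with equal means, the last expectation is at most
$$\mathbb E\max_{K_0}\big\{2\sqrt{1+4L^2/m}\,\langle g,\Delta\rangle-|\Delta|^2\big\}\le\mathbb E\Gamma+\frac{4L^3(w+1)}m=\mathbb E\Gamma+O(e).\qquad∎$$

**Proof of Proposition IV.1.** Let $\tau_j^2=\sum_{i>j}\lambda_i(\Theta)^2$, so that $\tau_j^2\gg d$ for $j<r$. By (2), for $j\le r$,
$$T_j/\sigma^2=|\varepsilon|^2+(1+o_P(1))\tau_j^2+O_P(d).$$
For $j<r$ we have $\tau_j^2-\tau_{j+1}^2\ge\tau_j^2/r$. Hence w.h.p. $\Lambda_j\ge\gamma\min(m,\tau_j^2)\gg d$, and every $j<r$ is rejected. Theorem III.1 gives the probability of stopping at $r$. ∎

**Proof of Proposition IV.2.** (i) We have $\lambda_1(PX^*P)\ge\lambda_{r+1}(X^*)$. By Lemma A.3 it therefore suffices to show, for $r=0$, that $\Lambda_0\ge2d(1+\gamma)$ w.h.p.

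Let $\sigma_1^2=\sigma^2+|X^*|^2$. Gaussian regression on $y_i$ gives $A_i=y_iX^*/\sigma_1^2+\tilde A_i$. The $\tilde A_i$ are independent of $y$, and they are GOE except for a reduced variance in the single direction $X^*$.

Rotate $y$ onto the first axis. The first row of $\mathcal A$ becomes the sum of $|y|X^*/\sigma_1^2$, a GOE matrix and a term of norm $O_P(1)$. The other rows are independent of it and centered, with covariance at most the identity. Since $X^*$ has bounded rank and $m\gg d$, w.h.p. $|y|\lambda_1(X^*)/\sigma_1^2\ge\theta\sqrt{d/2}$ for some fixed $\theta>1$.

By Proposition II.1(b) and monotonicity of eigenvalues, the top eigenvalue $\lambda$ of the first row satisfies $\lambda\ge\sqrt{2d(1+2\gamma)}$ w.h.p., where $\gamma>0$ depends on $\theta$. Fitting along the corresponding eigenvector gives, w.h.p.,
$$\Lambda_0\ge\frac{m\lambda^2}{\lambda^2+(1+o_P(1))m}\ge2d(1+\gamma).$$

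(ii) Draw $u$ uniformly from the unit sphere of $\ker X_0$, and subtract $\mathcal AX_0$ from $y$. The likelihood ratio involves only the compressions of the $A_i$ to $\ker X_0$. By Lemma A.4 in dimension $d-r$, its second moment is bounded. By the Cauchy–Schwarz inequality, a test whose size tends to zero has average power tending to zero. ∎

**Proof of Corollary IV.3.** Apply Theorem III.3 to $\mathcal M_j$ and $\mathcal M_{j+1}$, for which $\mathfrak d=O(d)$. For a symmetric matrix $H$ we have $\operatorname{dist}(H,\mathcal M_j)^2=|H|^2-\sum_{i\le j}\lambda_i(H)_+^2$. Hence
$$(T_j-T_{j+1})/\sigma^2=\lambda_{j+1}(\Theta+G)_+^2+O_P(d^2/m+d/\sqrt m).$$
The leading term is $O_P(d)$, and $T_j/\sigma^2=m+O_P(d+\sqrt m)$. This proves the first assertion, along any sequence of parameters.

If $X^*\in\mathcal M_r$, Weyl's inequality gives $\lambda_{r+1}(\Theta+G)\le\lambda_1(G)$. The uniform bound then follows from Proposition II.1(a). If also $\liminf\theta_r>1$, then $\Theta$ dominates a matrix of the form in Proposition II.1(b). This gives the matching bound $\lambda_{r+1}(\Theta+G)\ge\lambda_1(G)-o_P(d^{-1/6})$. ∎
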